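# Hybrid Random Features with Prescribed Exact Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular hybrid random features estimate the softmax kernel on a sphere with zero variance at two angles, $0$ and $\pi$, using a number of features independent of the dimension $d$. We determine the cost of zero variance at $k$ further angles: $(2+o(1))\,d^k/k!$ features are necessary and sufficient. Above this threshold, and for polynomially many features $D$, the optimal worst-case relative error has order $\sqrt{d^k/D}$. Each new exact angle therefore costs a factor of $d$. The lower bounds hold for all measurable feature maps, including complex, asymmetric and discontinuous ones. They follow from a division theorem: if a measurable kernel of rank $D$ vanishes at the inner products $t_1,\dots,t_k$, then its quotient by $\prod_i(x\cdot y-t_i)$ has rank $O(D/d^k)$ outside a set of superpolynomially small measure.

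## 1 Introduction & Related Work

Let $S$ be the unit sphere of $\mathbb R^d$. For inputs $rx,ry$ of common length $r>0$, the *softmax kernel* is

$$\mathrm{SM}(x,y)=K(x\cdot y),\qquad K(t)=\exp(r^2t),\qquad x,y\in S.$$

On such inputs the Gaussian kernel is a constant multiple of $\mathrm{SM}$, so our results apply to it as well.

Random features replace $\mathrm{SM}(x,y)$ by an unbiased estimate $F(x)\cdot G(y)$. Each of the two standard mechanisms makes no error at one angle: trigonometric features (Rahimi & Recht, 2007) at $0$, and positive features (Choromanski et al., 2021) at $\pi$. Choromanski et al. (2022) introduced *hybrid random features* (HRFs) in order to place low variance in regions chosen by the user. Their angular hybrid is exact at both of these angles, which we call the *poles*. This suggests a question:

*Can an unbiased estimator be exact at a third angle, or at any prescribed finite set of angles? If so, how many features does it need?*

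It can, but only the poles are cheap. We construct an estimator that is exact at both poles and at $k$ other angles, with $(2+o(1))d^k/k!$ features and variance bounded independently of $d$. We then prove that the constant $2/k!$ is optimal, and that averaging copies of this estimator gives the optimal order of error for every polynomial budget.

**Related Work:** Variance reduction for softmax features has been pursued through larger parametric families (Likhosherstov et al., 2022; 2023), coupled projections (Reid et al., 2023) and importance sampling (Sernau et al., 2024). The preprint arXiv:2612.18631 studies minimax mean squared error. We know of no earlier work on zero variance at prescribed intermediate angles.

The closest rank bounds come from CR geometry. Extending a lemma of Huang (1999), D'Angelo & Lebl (2010) showed that a nonzero real-analytic multiple of $\|z\|^{2k}$ has rank at least that of $\|z\|^{2k}$. Al Helal & Lebl (2025) extended this to powers of any polynomial of bidegree $(1,1)$, near a zero of that polynomial. Macaulay's theorem, which we also use, gives further bounds of this kind (Grundmeier & Halfpap, 2013; Gao & Ng, 2021; Gao, 2025). These results concern analytic functions vanishing on one hypersurface. Here there are $k$ disjoint hypersurfaces, and the features may be discontinuous, as those of the angular hybrid are.

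At rank one, our division theorem says that two large subsets of the sphere cannot avoid an angle. That phenomenon is known; see Klartag & Regev (2011) and Guruswami & Li (2025).

## 2 Interpolating Hybrid Random Features

### 2.1 Preliminaries

We write $\sigma$ for the uniform probability measure on $S$ and $u\cdot v=\sum_a u_av_a$, with no conjugation. Let $\mathcal P_j$ be the space of complex polynomials of degree at most $j$, restricted to $S$. Then $\dim\mathcal P_j=d^j/j!+O(d^{j-1})$.

**Definition 2.1.** An *estimator with $D$ features* is a random kernel $\widehat{\mathrm{SM}}(x,y)=F(x)\cdot G(y)$ with mean $\mathrm{SM}(x,y)$ for all $x,y\in S$. The maps $F,G:S\to\mathbb C^D$ are jointly measurable in the input and the random seed, with $S$ given its Borel sets. The estimator is *exact at $\theta$* if $\mathrm{MSE}(x,y)=\mathbb E|\widehat{\mathrm{SM}}(x,y)-\mathrm{SM}(x,y)|^2$ vanishes for all pairs at angle $\theta$. Following Choromanski et al. (2022), its *max-relative-error* is $\sup_{x,y}\sqrt{\mathrm{MSE}(x,y)}/\mathrm{SM}(x,y)$.

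No independence between features is assumed. For an HRF, $D$ is the length of the final feature vector.

Fix a set $\Theta$ consisting of $k\ge1$ distinct angles $\theta_i\in(0,\pi)$ and any subset of the poles. Put $\nu=2$ if $\Theta$ contains both poles, and $\nu=1$ otherwise. Let

$$t_i=\cos\theta_i,\qquad q(t)=\prod_{i=1}^k(t-t_i),\qquad K=p+qh,$$

where $p$ is the polynomial of degree less than $k$ interpolating $K$ at the $t_i$. By the Hermite–Genocchi formula,

$$h(t)=\frac{r^{2k}}{k!}\,\mathbb E\exp\big(r^2(\beta_0t+\beta_1t_1+\dots+\beta_kt_k)\big),$$

with $\beta$ uniform on the simplex. Hence $h$ is entire, and $h$ and all its derivatives are positive on $\mathbb R$.

### 2.2 The Algorithm

Take independent unbiased estimators $\widehat h_1,\dots,\widehat h_M$ of $h(x\cdot y)$, and set

$$\widehat{\mathrm{SM}}^{\,\mathrm{int}}_M(x,y)=p(x\cdot y)+q(x\cdot y)\,\frac1M\sum_{a=1}^M\widehat h_a(x,y).\tag{1}$$

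The factor $q$ plays the role of an HRF $\lambda$-coefficient: it switches off the randomness at the angles $\theta_i$. As in HRFs, the product is linearized by taking outer products of feature vectors. Every feature of $\widehat h_a$ thus costs up to $\dim\mathcal P_k$ features, so we want base estimators with as few features as possible.

### 2.3 Choosing base estimators: ratio estimators

A ratio $g(y)/g(x)$ uses one feature and is deterministic when $x=y$. The next lemma shows that its mean can be prescribed.

**Lemma 2.2.** *Let $\varphi(a)=\sum_n c_na^n$ have real, absolutely summable coefficients, with $\varphi(1)=1$. There is a random function $g:S\to\mathbb R\setminus\{0\}$ such that*

$$\mathbb E\,\frac{g(y)}{g(x)}=\varphi\Big(1-\frac{2\theta_{x,y}}\pi\Big),\qquad \Big|\frac{g(y)}{g(x)}\Big|\le 2+4\sum_n|c_n|.$$

*If $\varphi$ is even, then $g(-x)=g(x)$ almost surely for each $x$. If $\varphi$ is odd, then $g(-x)=-g(x)$ almost surely.*

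The construction uses sign features (Goemans & Williamson, 1995). We apply it through the substitution $t=\sin(\pi a/2)$ of Krivine (1979), which turns an entire function of $t=x\cdot y$ into an entire function of $a=1-2\theta_{x,y}/\pi$.

**At most one pole.** If $\pi\notin\Theta$, take $\widehat h=h(1)g(y)/g(x)$, with $g$ constructed for $h(t)/h(1)$. If $\pi$ is the only pole in $\Theta$, take $\widehat h=h(-1)g(-y)/g(x)$, with $g$ constructed for $h(-t)/h(-1)$.

**Both poles.** Let $h_+,h_-$ be the even and odd parts of $h$, and construct $g_\pm$ for $h_\pm(t)/h_\pm(1)$. Take

$$\widehat h(x,y)=h_+(1)\frac{g_+(y)}{g_+(x)}+h_-(1)\frac{g_-(y)}{g_-(x)}.$$

In each case $\widehat h$ is bounded, is unbiased, has $\nu$ features and is exact at the required poles. This proves the following.

**Lemma 2.3.** *The estimator (1) is unbiased and exact on $\Theta$. It has at most $\dim\mathcal P_{k-1}+\nu M\dim\mathcal P_k$ real features. Its MSE is at most $Cq(x\cdot y)^2/M$, where $C$ depends only on $r$ and $\Theta$.*

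## 3 Theoretical guarantees

Let $\epsilon_\Theta(d,D)$ be the infimum of the max-relative-error over all estimators with at most $D$ features that are exact on $\Theta$.

**Theorem 3.1 (cost of exact angles).** *Fix $r$, $\Theta$, $\delta\in(0,1)$ and an integer $b>k$. There are $c,C>0$ such that the following hold for all sufficiently large $d$.*

*(i) If $(1+\delta)\nu d^k/k!\le D\le d^b$, then*

$$c\sqrt{d^k/D}\ \le\ \epsilon_\Theta(d,D)\ \le\ C\sqrt{d^k/D}.$$

*(ii) Suppose $D\le(1-\delta)\nu d^k/k!$. If $\Theta$ contains a pole, no estimator with $D$ features is exact on $\Theta$. If it contains no pole, then $\epsilon_\Theta(d,D)\ge d^b$.*

For comparison, exactness at the poles alone is compatible with the usual error $O(D^{-1/2})$: take $p=0$ and $q=1$ in (1).

The lower bounds hold because every exact estimator essentially has the form $p+q\Psi$, with $\Psi$ of much smaller rank.

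**Theorem 3.2 (division theorem).** *Fix distinct $t_1,\dots,t_k\in(-1,1)$ and an integer $b>k$. There is $C$ such that the following holds for all sufficiently large $d$. Let $\Phi(x,y)=F(x)\cdot G(y)$ with Borel maps $F,G:S\to\mathbb C^D$ and $D\le d^b$. Suppose that for each $i$, $\Phi$ vanishes at almost every pair with $x\cdot y=t_i$.*

*Then there are a set $X\subseteq S$ with $\sigma(X)\ge1-d^{-b}$ and an integer $m\ge0$ with*

$$m\le \frac{CD}{d^k}\qquad\text{and}\qquad D\ge\Big(1-\frac{Cm}d\Big)\frac{m\,d^k}{k!},\tag{2}$$

*such that every matrix $\big(\Phi(x_a,y_{a'})/q(x_a\cdot y_{a'})\big)_{a,a'}$ with points in $X$ and nonzero denominators has rank at most $m$.*

The proof has three parts. First, averaging over subspheres is smoothing, so the set of admissible values of $F(x)$ can be differentiated in $x$ even though $F$ cannot. This produces functions of $y$ that vanish to high order on a subsphere. Second, for most subspheres such functions form only a small subspace. Third, Lagrange interpolation combines the $k$ angles, and a dimension count gives (2).

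One consequence is that the polynomial $q$, familiar from bounds on few-distance sets (Delsarte et al., 1977), is asymptotically optimal among measurable kernels.

**Corollary 3.3.** *The least rank of a Borel kernel on $S$ that is nonzero on the diagonal and zero at $k$ fixed angles in $(0,\pi)$ is $(1+o(1))d^k/k!$.*

## 4 Examples

### 4.1 Adding the right angle

For $\Theta=\{0,\pi/2,\pi\}$, the least possible number of features lies between $2d-1$ and $2d+1$ in every dimension $d\ge2$. The upper bound is (1) with $p=1$, $q(t)=t$ and $M=1$.

For the lower bound, restrict $\widehat{\mathrm{SM}}-1$ to the $2d$ signed coordinate vectors. Almost surely this matrix is block diagonal. Each $2\times2$ block has diagonal entries $e^{r^2}-1$ and off-diagonal entries $e^{-r^2}-1$, so it is invertible. Hence $D+1\ge2d$.

### 4.2 Measurability is necessary

No such finite configuration can prove Corollary 3.3 in general. Let $t_1,\dots,t_k$ be algebraically independent over $\mathbb Q$, and choose a derivation $\partial$ of the field $\mathbb R$ with $\partial t_i=-1$. The kernel

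$$1+\partial(x\cdot y)=1+\sum_a(\partial x_a)y_a+\sum_ax_a(\partial y_a)$$

has rank at most $2d+1$. It equals $1$ on the diagonal and vanishes at all $k$ angles. For $k\ge2$, the corollary therefore fails without measurability.

## 5 Conclusion

Hybrid estimators can be made exact at any finite set of angles. Each angle other than $0$ and $\pi$ multiplies the number of features needed for a given accuracy by a factor of order $d$, whatever the mechanism. These results are asymptotic in $d$, with $r$ and $\Theta$ fixed. We have not optimized the dependence on $r$, and we have not treated variance that is small but nonzero at the prescribed angles.

# APPENDIX

## A Proof of Lemma 2.2

Put $a=1-2\theta_{x,y}/\pi$ and $\Lambda=\sum_n|c_n|\ge1$. Draw $n$ with probability $|c_n|/\Lambda$. Let $\chi(x)=\prod_{i=1}^n\mathrm{sgn}(\tau_i\cdot x)$, with independent standard Gaussian vectors $\tau_i$ and $\mathrm{sgn}(0)=1$. Then $\mathbb E[\chi(x)\chi(y)\mid n]=a^n$.

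Choose a real $\gamma$ with $(\gamma+\gamma^{-1})/2=1-2\Lambda\,\mathrm{sgn}(c_n)$. This is possible because the right side has modulus at least $1$. Both $|\gamma|$ and $|\gamma|^{-1}$ are at most $2+4\Lambda$. Set $g=1$ where $\chi=1$, and $g=\gamma$ elsewhere. The pair $(\chi(x),\chi(y))$ is exchangeable, so

$$\mathbb E\Big[\frac{g(y)}{g(x)}\,\Big|\,n\Big]=1+\frac{1-a^n}2\Big(\frac{\gamma+\gamma^{-1}}2-1\Big)=1-\Lambda\,\mathrm{sgn}(c_n)(1-a^n).$$

Averaging over $n$ gives $\varphi(a)$. If $\varphi$ is even, only even $n$ occur and $g$ is even. If $\varphi$ is odd, apply the construction to $\varphi(a)/a$ and multiply by one more independent sign feature. ∎

## B Proof of Theorem 3.2

Constants are independent of $d$, except in Section B.3. Spaces of functions are taken modulo null sets.

Let $R_tf(x)$ be the mean of $f$ over $\{y\in S:x\cdot y=t\}$. The operator $R_t$ is self-adjoint on $L^2(\sigma)$. By the Funk–Hecke and Laplace formulas, it multiplies spherical harmonics of degree $l$ by $\mathbb Ez^l$. Here $z=t+\mathrm i\sqrt{1-t^2}\,\zeta$, and $\zeta\in[-1,1]$ has density proportional to $(1-\zeta^2)^{(d-4)/2}$.

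For $|t|\le a<1$ we have $|z|^2\le1-(1-a^2)(1-\zeta^2)$. Hence, for every fixed $\kappa$ and uniformly in $l$,

$$(1+l)^\kappa|z|^l+|\partial_t^\kappa z^l|\le C_{a,\kappa}(1-\zeta^2)^{-\kappa}.\tag{3}$$

Fix an integer $j\ge k$, to be chosen later. Call a function $w$ *flat at $(x,t)$* if

$$\int_{|x\cdot y-t|<\rho}|w(y)|^2\,d\sigma(y)=O(\rho^{2j+3})\qquad(\rho\to0).$$

This is an $L^2$ form of vanishing to order $j+1$. The implied constant may depend on everything except $\rho$.

### B.1 Reweighting

The following normalization serves the purpose of Forster's (2002) isotropic position. It uses a fixed-point equation of the type studied by Maronna (1976).

**Lemma B.1.** *Let $\mathcal W$ be a finite-dimensional space of bounded Borel functions on $S$, and let $N\ge1$. There is a Borel function $\xi:S\to[0,N]$ with $\sigma(\xi=0)\le\dim\mathcal W/N$ and*

$$\xi(y)|w(y)|^2\le N\int\xi|w|^2\,d\sigma\qquad\text{for all }w\in\mathcal W.$$

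*Proof.* Let $H(y)$ be the column vector of values of a fixed basis. For $0<\eta\le1$, the map

$$Q\mapsto\eta I+N\int\frac{HH^*}{1+H^*Q^{-1}H}\,d\sigma$$

is continuous and order preserving on positive definite matrices. Its iterates from $(1+N\sup|H|^2)I$ decrease to a fixed point $Q_\eta\succeq\eta I$, which is nondecreasing in $\eta$. Thus $\ell_\eta=H^*Q_\eta^{-1}H$ increases to some $\ell\in[0,\infty]$ as $\eta\downarrow0$.

Multiply the fixed-point equation by $Q_\eta^{-1}$ and take traces. This gives $N\int\ell_\eta/(1+\ell_\eta)\le\dim\mathcal W$, so $\xi=N/(1+\ell)$ vanishes on a set of measure at most $\dim\mathcal W/N$.

Finally, $Q_\eta\to Q=\int\xi HH^*$ and $HH^*\preceq\ell_\eta Q_\eta$. Wherever $\xi>0$, it follows that $\xi HH^*\preceq\xi\ell Q\preceq NQ$. ∎

### B.2 Flat functions are rare

**Lemma B.2.** *Fix $t_0\in(-1,1)$ and $b,b_0\ge1$. Take $\mathcal W,\xi$ as in Lemma B.1 with $N\le d^{b_0}$, and put $Y=\{\xi>0\}$. Let $E_x$ consist of the restrictions to $Y$ of those $w\in\mathcal W$ that are flat at $(x,t_0)$. For large $d$ and all $x$ outside a set of measure $2d^{-b}$,*

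$$\dim E_x\le d^{\,b-(j+1)/3}\dim\mathcal W.$$

*Proof.* Replacing $x$ by $-x$ if necessary, assume $t_0\ge0$. Identify $\mathcal W|_Y$ with $\mathbb C^n$ through a basis $w_1,\dots,w_n$ that is orthonormal in $L^2(\xi\sigma)$. Define a positive definite matrix $B(y)$ by

$$v^*B(y)v=\xi(y)\Big|\sum_av_aw_a(y)\Big|^2+e^{-d}|v|^2.$$

Lemma B.1 gives $\xi\sum_a|w_a|^2\le N$. Hence $n\le N$ and $\|B\|_F\le2N$, while $\int B\succeq I$. Put $A_t=R_tB$.

*Step 1: $A_t(x)$ is nearly analytic in $t$.* Fix $J=[-a,a]$ with $t_0<a<1$. Write $B=\sum_lB_l$ in spherical harmonics. As in Guruswami & Li (2025), split $\mathbb Ez^l$ according to whether $|\zeta|\le1/2$ or $|\zeta|>1/2$. This gives $A_t=A^{(1)}_t+A^{(2)}_t$.

For $|\zeta|\le1/2$ we have $|z|\le1-c$ on a fixed connected complex neighbourhood $\mathcal N$ of $J$. So $A_t^{(1)}(x)$ is holomorphic on $\mathcal N$ and bounded there by $C(\sum_l\|B_l(x)\|_F^2)^{1/2}$.

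By (3), the multipliers defining $A_t^{(2)}$ and their first $2j+3$ derivatives are $O(e^{-cd})$ on $J$, uniformly in $l$. Apply Parseval's identity, the Sobolev embedding in $t$, and Markov's inequality. Outside a set of $x$ of measure $d^{-b}$, we obtain

$$\sup_{t\in\mathcal N}\|A^{(1)}_t(x)\|\le d^C,\qquad\|A^{(2)}_\cdot(x)\|_{C^{2j+2}(J)}\le e^{-cd}.\tag{4}$$

For almost every $x$, this smooth version of $A_t(x)$ agrees with $R_tB(x)$ for almost every $t\in J$. We use the smooth version, since all averages in $t$ below are absolutely continuous.

*Step 2: a flat function is relatively small near $t_0$.* Fix $x$ satisfying (4) and a unit vector $v\in E_x$. Put $f(t)=v^*A_t(x)v$. The nonnegative function $f-e^{-d}$ has integral $O(\rho^{2j+3})$ over $|t-t_0|<\rho$. Its derivatives of orders $0,\dots,2j+1$ therefore vanish at $t_0$.

Let $P$ be the Taylor polynomial of $v^*A^{(1)}_t(x)v$ at $t_0$ of degree $L=\lceil\log^2d\rceil$, with its terms of degree at most $2j+1$ deleted. By (4), the deleted terms are exponentially small. Cauchy's estimates then give a fixed $\eta>0$ such that $|f-P|=d^{-\omega(1)}$ on $[t_0-\eta,t_0+\eta]\subset J$.

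Put $J_0=[t_0,t_0+\eta]$, and let a bar denote the mean over $t\in J_0$. Since $\int v^*Bv\ge1$, and $x\cdot y\in J$ except with probability $O(e^{-cd})$, we have $\max_Jf\ge1/2$.

The two-constants theorem says that a holomorphic function bounded by $M_1$ on $\mathcal N$ and by $M_0\le M_1$ on $J_0$ is bounded by $M_0^{c}M_1^{1-c}$ on $J$. With (4), it gives $\max_{J_0}|P|\ge d^{-C}$. The Markov and Nikolskii inequalities for polynomials give

$$\max_{J_0}|P|+\max_{J_0}|P^{(2j+2)}|\le L^C\,\overline{|P|}.$$

In particular $\bar f\ge d^{-C}$, so errors of size $d^{-\omega(1)}$ can be absorbed.

A polynomial of degree at most $L$ grows by at most a constant factor within distance $\eta/L^2$ of $J_0$, and $d^{-1/4}<\eta/L^2$. Taylor's formula now yields

$$f(t)\le L^Cd^{-(j+1)/2}\bar f\qquad\text{for }|t-t_0|\le d^{-1/4}.\tag{5}$$

For $t\in(t_0,t_0+\eta]$, put $\tau=\sqrt{t_0/t}$ and $\widetilde A_t=R_\tau^2R_tB$. The operator $R_\tau^2R_t$ is an average of operators $R_{t'}$, where $t'$ is the inner product of the endpoints of a three-step walk. A step of cosine $\tau$ changes an inner product $s$ to $s\tau+\sqrt{(1-s^2)(1-\tau^2)}\,\zeta$. Hence $|t'-t_0|\le|\zeta_1|+|\zeta_2|$, which exceeds $d^{-1/4}$ with probability $O(e^{-c\sqrt d})$. By (5),

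$$v^*\widetilde A_t(x)v\le d^{-(j+1)/3}\,v^*\bar A(x)v\qquad\text{for all }v\in E_x.\tag{6}$$

*Step 3: a trace bound.* Put $Q=R_\tau A_t$. Matrix inversion is operator convex, so $\widetilde A_t^{-1}=(R_\tau Q)^{-1}\preceq R_\tau(Q^{-1})$. By self-adjointness,

$$\int\mathrm{tr}(A_t\widetilde A_t^{-1})\,d\sigma\le\int\mathrm{tr}\big((R_\tau A_t)Q^{-1}\big)\,d\sigma=n.$$

Outside a further set of measure $d^{-b}$, the mean of $\mathrm{tr}(A_t\widetilde A_t^{-1})(x)$ over $J_0$ is therefore at most $d^bn$.

Let the columns of $Z$ be a basis of $E_x$ with $Z^*\bar A(x)Z=I$. By (6),

$$\widetilde A_t^{-1}\succeq Z(Z^*\widetilde A_tZ)^{-1}Z^*\succeq d^{(j+1)/3}ZZ^*.$$

So the same mean is at least $d^{(j+1)/3}\dim E_x$. ∎

### B.3 Exactness produces flat functions

Let $G:S\to\mathbb C^D$ be bounded and Borel. Let $\mathcal K_x$ be the space of $v\in\mathbb C^D$ such that $v\cdot G$ vanishes almost everywhere on each subsphere $\{y:x\cdot y=t_i\}$. Put

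$$\mathcal I_x=\{u\in\mathbb C^d:\ u\cdot x=0,\ u\cdot u=0\}.$$

**Lemma B.3.** *Let $d>4j+6$. For almost every $x$ and every $v\in\mathcal K_x$, there are homogeneous polynomial maps $V_l:x^\perp\to\mathbb C^D$ of degrees $l=0,\dots,j$, with $V_0=v$, such that for all $u\in\mathcal I_x$ and all $i$ the function*

$$w_{u,i}(y)=\sum_{l=0}^j(t_i-x\cdot y)^l(u\cdot y)^{j-l}\,V_l(u)\cdot G(y)$$

*is flat at $(x,t_i)$.*

*Proof.* In this proof constants may depend on $d,G,x,v$.

*Step 1: differentiating $\mathcal K_x$.* Define a positive semidefinite matrix $A(x)$ by $v^*A(x)v=\sum_iR_{t_i}(|v\cdot G|^2)(x)$. Its kernel is $\mathcal K_x$. Put $\kappa=2j+2$. Since $\mathbb E(1-\zeta^2)^{-\kappa}<\infty$, inequality (3) shows that $A$ lies in the Sobolev space $W^{\kappa,2}(S)$.

We use two facts about such functions, in local coordinates (Calderón & Zygmund, 1961; Ziemer, 1989, Chapter 3).

- At almost every $x$ there is a polynomial $A_x$ of degree at most $\kappa$ such that $\|A-A_x\|$ has mean $o(\rho^\kappa)$ on the ball of radius $\rho$ about $x$.
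- Outside a set of arbitrarily small measure, $A$ agrees with a $C^\kappa$ function.

Almost every $x$ therefore has the first property and is also a density point of a set $T\ni x$ on which $A$ has constant rank and agrees with a Hermitian $C^\kappa$ function $\widehat A$. Let $\Pi(x')$ be the spectral projector of $\widehat A(x')$ associated with a small circle around $0$. It is $C^\kappa$ near $x$, and for $x'\in T$ near $x$ it projects onto $\mathcal K_{x'}$.

Use the chart $x(u)=\sqrt{1-u\cdot u}\;x+u$, with $u\in x^\perp$. Let $V=\sum_lV_l$ be the Taylor polynomial of degree $j$ of $u\mapsto\Pi(x(u))v$. On $T$,

$$V^*AV=(V-\Pi v)^*A(V-\Pi v)=O(|u|^\kappa).$$

The polynomial $V^*A_xV$ thus has mean modulus $O(\rho^\kappa)$ on a $1-o(1)$ fraction of the ball $|u|<\rho$. By equivalence of norms on polynomials of bounded degree, the same holds on the whole ball. Comparing $A_x$ with $A$ once more gives

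$$\int_{|u|<\rho}R_{t_i}\big(|V(u)\cdot G|^2\big)(x(u))\,du=O(\rho^{d-1+\kappa}).\tag{7}$$

*Step 2: exchanging the two variables.* For $y$ with $s=x\cdot y$ near $t_i$, put $\mathbf e=(y-sx)/\sqrt{1-s^2}$. Write $u=\alpha\mathbf e+z$, where $z\cdot x=z\cdot\mathbf e=0$. The equation $x(u)\cdot y=t_i$ becomes

$$s\sqrt{1-\alpha^2-z\cdot z}+\alpha\sqrt{1-s^2}=t_i.$$

It has a unique small complex solution $\alpha(s,z\cdot z)$, which is holomorphic and of size $O(|s-t_i|+|z|^2)$. The functions

$$\phi_y(z)=V\big(\alpha(s,z\cdot z)\mathbf e+z\big)\cdot G(y)$$

are holomorphic and uniformly bounded on a fixed complex ball.

Let $a_\rho(y)$ be the mean of $|\phi_y|^2$ over real $|z|\le\rho/2$. For $|s-t_i|<c\rho$, these $z$ parametrize a part of $\{x':x'\cdot y=t_i\}$ that lies in $|u|<\rho$. Surface measure there is comparable to $dz$ in dimension $d-2$. The invariant measure on pairs with inner product $t_i$ is symmetric, so (7) gives

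$$\int_{|s-t_i|<c\rho}a_\rho(y)\,d\sigma(y)=O(\rho^{2j+3}).\tag{8}$$

Approximate $\phi_y$ by its Taylor polynomial of degree $j$ and use equivalence of norms again. For complex $z=O(\rho)$, we get

$$|\phi_y(z)|^2\le C\big(a_\rho(y)+\rho^{2j+2}\big).\tag{9}$$

*Step 3: evaluating on complex lines.* Let $|s-t_i|<c\rho$, and take $u\in\mathcal I_x$ with $|u|=1$ and $|u\cdot\mathbf e|>1/2$. The point $u'=u\,(t_i-s)/(u\cdot y)$ is $O(\rho)$. It satisfies $x(u')\cdot y=t_i$, because $u'\cdot u'=0$. By uniqueness of $\alpha$,

$$w_{u,i}(y)=(u\cdot y)^j\,V(u')\cdot G(y)=(u\cdot y)^j\phi_y(z)$$

for some complex $z=O(\rho)$. So $|w_{u,i}(y)|^2$ obeys the bound in (9).

Now $w_{u,i}(y)$ is a homogeneous polynomial of degree $j$ in $u$, and the cone $\mathcal I_x$ is irreducible. The supremum over the nonempty open set of directions just considered is therefore a norm on the restrictions of such polynomials to $\mathcal I_x$. Hence the bound extends to every unit $u\in\mathcal I_x$. By rotation invariance, its constant does not depend on $\mathbf e$. Integrating in $y$ and using (8) proves flatness. ∎

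### B.4 Growth under multiplication by polynomials

For a space $U$ of functions, let $\mathcal P_jU$ be the span of all products of elements of $\mathcal P_j$ and $U$.

**Lemma B.4.** *Fix integers $j,b\ge1$. Let $U$ be an $m$-dimensional space of measurable functions on a set $Y\subseteq S$ of positive measure. If $m<d$, then $\dim\mathcal P_jU\ge m(d-m)^j/j!$. If $m\le d^b$ and $d$ is large, then $\dim\mathcal P_jU\ge c\,md^j$.*

*Proof.* Put $n=d-1$. A nonzero element of $\mathbb C[y_1,\dots,y_n]$ is nonzero almost everywhere on $S$. The module generated by $U$ over this ring is thus finitely generated and torsion-free, so it embeds in a free module.

Under a monomial order, the elements of $U$ have $m$ distinct leading monomials. Their multiples by monomials of degree at most $j$ are leading monomials of elements of $\mathcal P_jU$. Treating each component of the free module separately, it suffices to count these multiples for $m$ ordinary monomials. Homogenize them to a common large degree in $n+1$ variables.

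Write $m=\sum_{i=i_0}^n\binom{i+a_i}{i}$, with $a_n\ge\dots\ge a_{i_0}\ge0$ and $i_0\ge1$. Macaulay's theorem (Macaulay, 1927; see Gao, 2025, for this form) says that the number of multiples by monomials of degree $j$ is at least $\sum_i\binom{i+a_i+j}{i}$.

If $m<d$, then all $a_i=0$ and $i_0=d-m$. This gives the first claim.

If $m\le d^b$ and $d$ is large, then all $a_i\le b$. The $i$-th term therefore grows by a factor of at least $(i/(b+j))^j$. The terms in the expansion of $m$ are nondecreasing in $i$, so those with $i>n/2$ sum to at least $m/2$. This gives the second claim. ∎

### B.5 Completing the proof

Dividing $G(y)$ by $1+|G(y)|$ changes neither zeros nor ranks, so assume that $G$ is bounded. Let $W$ be the span of its coordinates. Choose $j\ge k$ with $(j+1)/3\ge2b+3$, and put $\mathcal W=\mathcal P_jW$. Then $\dim\mathcal W=O(d^{b+j})$.

Apply Lemma B.1 with $N=d^{2b+j+2}$ to obtain $Y$. Apply Lemma B.2 at each $t_i$, with $b+1$ in place of $b$, and call the resulting spaces $E_{x,i}$. We obtain a set $X_0$ on which Lemma B.3 holds, $F(x)\in\mathcal K_x$, and

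$$\dim E_{x,i}\le d^{j-1}\qquad(i=1,\dots,k).$$

Both $X_0$ and $Y$ have measure $1-O(d^{-b-1})$. From now on all functions of $y$ are restricted to $Y$. Put

$$s=x\cdot y,\qquad\Psi_x(y)=\Phi(x,y)/q(s),\qquad U=\mathrm{span}\{\Psi_x:x\in X_0\}.$$

*Step 1: combining the angles.* Let $\lambda_i$ be the Lagrange basis polynomials for $t_1,\dots,t_k$, and put $c_l(s)=\sum_i\lambda_i(s)(t_i-s)^l$. This is the interpolant of $\tau\mapsto(\tau-s)^l$, evaluated at $\tau=s$. Hence $c_0=1$, and $c_l=0$ for $0<l<k$.

For $l\ge k$, the interpolation remainder formula shows that $-c_l(s)/q(s)$ is the complete homogeneous symmetric polynomial of degree $l-k$ in $t_1-s,\dots,t_k-s$. Applying Lemma B.3 with $v=F(x)$ therefore gives

$$\sum_i\frac{\lambda_i(s)}{q(s)}\,w_{u,i}\ \in\ (u\cdot y)^j\,\Psi_x+\mathcal P_{j-k}W\qquad(u\in\mathcal I_x).\tag{10}$$

Since $w_{u,i}\in E_{x,i}$, the left sides of (10) lie in a space of dimension at most $kd^{j-1}$.

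The functions $(u\cdot y)^j$ with $u\in\mathcal I_x$ span the homogeneous harmonic polynomials of degree $j$ on $x^\perp$. These form a subspace of codimension $O(d^{j-1})$ in $\mathcal P_j$. So $\mathcal P_j\Psi_x$ has dimension $O(d^{j-1})$ modulo $\mathcal P_{j-k}W$.

Take any $\mu\le d^b$ linearly independent functions $\Psi_x$. By Lemma B.4,

$$c\,\mu d^j\le D\dim\mathcal P_{j-k}+C\mu d^{j-1}.$$

Thus $\mu\le CD/d^k<d^b$ for large $d$. It follows that $\dim U\le CD/d^k$.

Remove a null set from $X_0$ so as to make $\dim U$ minimal, and put $m=\dim U$. Removing further null sets now leaves $U$ unchanged.

*Step 2: the sharp constant.* Consider the linear maps

$$U\to(\mathcal P_kU+W)/W,\qquad\psi\mapsto q(x\cdot y)\,\psi.$$

Their matrices are polynomial in $x$. Remove from $X_0$ the null set where their rank is below its maximum on $S$.

For each remaining $x$, Cramer's rule gives a polynomial map $\psi:\mathbb C^d\to U$ such that $\psi(x)=\Psi_x$ and $q(x'\cdot y)\psi(x')\in W$ for all $x'\in S$. This relation extends to the complex quadric $x'\cdot x'=1$, which contains the line $x+\varepsilon u$ for every $u\in\mathcal I_x$. The coefficient of $\varepsilon^k$ gives

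$$(u\cdot y)^k\,\Psi_x\in W+\sum_{l<k}q^{(l)}(s)\,\mathcal P_lU.$$

As in Step 1, $\mathcal P_k\Psi_x$ then has dimension $O(md^{k-1})$ modulo $W$. Sum over a basis of $U$ consisting of functions $\Psi_x$. For $m<d$, Lemma B.4 gives

$$m(d-m)^k/k!\le D+Cm^2d^{k-1}.$$

This implies the second inequality in (2). For $m\ge d$, that inequality is trivial once $C\ge1$.

*Step 3: from almost everywhere to everywhere.* Consider the relations with polynomial coefficients that hold almost everywhere on $Y$ among the coordinates of $G$. They form a space of countable dimension. After removing one null set from $Y$, all of them hold everywhere on $Y$.

Put $X=X_0\cap Y$, so that $\sigma(X)\ge1-d^{-b}$ for large $d$. Any $m+1$ functions $\Psi_x$ with $x\in X$ satisfy a nontrivial linear relation almost everywhere on $Y$. Clearing denominators turns it into a relation of the kind just considered. It therefore holds at every $y\in X$ where the denominators are nonzero. ∎

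## C Proofs of Theorem 3.1 and Corollary 3.3

**Upper bound in (i).** Apply Lemma 2.3 with

$$M=\Big\lfloor\frac{D-\dim\mathcal P_{k-1}}{\nu\dim\mathcal P_k}\Big\rfloor\ge\max\big(1,\,cD/d^k\big).$$

**Setup for the lower bounds.** Let $\widehat{\mathrm{SM}}$ be exact on $\Theta$. The kernel $\Phi=\widehat{\mathrm{SM}}-p(x\cdot y)$ has $D'=D+O(d^{k-1})$ features. By Fubini's theorem, it almost surely satisfies the hypothesis of Theorem 3.2, which we apply with exponent $2b+2$.

Put $\Psi=\Phi/q$. Wherever $q\ne0$, we have $\mathbb E\Psi=h$ and $\mathrm{MSE}=q^2\,\mathbb E|\Psi-h|^2$.

**Lower bound in (i).** By (2), almost surely $m\le m_0$ for a deterministic positive integer $m_0=O(D/d^k)$. Put $n=2m_0$, so that $n\le d^b$ for large $d$.

Fix a unit vector $\mathbf e$. Choose unit vectors $z_1,\dots,z_n\perp\mathbf e$ with $|z_a\cdot z_{a'}|\le d^{-1/3}$ for $a\ne a'$; a random choice works. Fix $\eta\in(0,1)$ with $1-2\eta>\max_it_i$, and put $x_a=\sqrt{1-\eta}\,\mathbf e+\sqrt\eta\,z_a$. All the values $|q(x_a\cdot x_{a'})|$ are bounded below by a positive constant.

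The function $z\mapsto h(1-\eta+\eta z)$ has positive Taylor coefficients. So $H=(h(x_a\cdot x_{a'}))_{a,a'}$ is a positive combination of Hadamard powers of the Gram matrix of the $z_a$. Each power is positive semidefinite, and the power of order $3b+1$ is at least $I/2$ by diagonal dominance. Hence $H\succeq cI$.

Let $O$ be an independent uniformly random rotation. For almost every seed, all the $Ox_a$ lie in $X$ with probability at least $1/2$ over $O$. In that case the matrix $(\Psi(Ox_a,Ox_{a'}))$ has rank at most $m_0$. By the Eckart–Young theorem, its squared Frobenius distance from $H$ is then at least $c^2m_0$. Taking expectations,

$$n^2\sup_{x,y}\mathrm{MSE}(x,y)\ge c'm_0.$$

Since $n=2m_0$ and $\mathrm{SM}\le e^{r^2}$, the max-relative-error is at least a constant times $m_0^{-1/2}$. This proves (i).

**Proof of (ii).** The first inequality in (2) gives $m=O(1)$. The second then gives $m\le\nu-1$ for large $d$.

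Suppose that $\Theta$ contains both poles. Almost surely, $\Psi(x,\pm x)=h(\pm1)$ for almost every $x$. Choose $x$ such that both $x$ and $-x$ lie in $X$ and have this property. The matrix of $\Psi$ on $\{x,-x\}$ has determinant $h(1)^2-h(-1)^2>0$, which contradicts $m\le1$.

If $\Theta$ contains one pole, the single nonzero entry $h(1)$ or $h(-1)$ contradicts $m=0$ in the same way.

If $\Theta$ contains no pole, draw $x$ from $\sigma$ independently of the seed. Since $m=0$, we have $\Psi(x,x)=0$ with probability at least $1-d^{-2b-2}$. By the Cauchy–Schwarz inequality, $\mathbb E|\Psi(x,x)|^2\ge h(1)^2d^{2b+2}$. Therefore

$$\sup_x\mathrm{MSE}(x,x)\ge q(1)^2h(1)^2\big(d^{2b+2}-1\big),$$

and the max-relative-error exceeds $d^b$ for large $d$. ∎

**Proof of Corollary 3.3.** The kernel $q(x\cdot y)$ has rank at most $\dim\mathcal P_k=(1+o(1))d^k/k!$. Conversely, a Borel kernel of rank $D\le\dim\mathcal P_k$ factors through Borel maps built from $D$ of its rows and columns, so Theorem 3.2 applies. The nonzero diagonal forces $m\ge1$. The first inequality in (2) gives $m=O(1)$, and the second gives $D\ge(1-O(1/d))\,d^k/k!$. ∎
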